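\documentclass[aps,pre]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts,amsmath}

\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\eq}[1]{\begin{align}#1\end{align}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cin}{c_{\rm in}}
\newcommand{\cout}{c_{\rm out}}
\newcommand{\OBH}{\mathcal{O}_{\rm BH}}
\newcommand{\Oopt}{\mathcal{O}_{\rm opt}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\emph{#1.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{The Bethe Hessian Has Asymptotically Optimal Overlap\\ at the Threshold of the Symmetric Two-Group Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bethe Hessian is known to detect communities in the sparse stochastic block model down to the Kesten--Stigum threshold. We determine how accurate it is when the vertices are labeled by the signs of one eigenvector, for two groups of equal size with fixed affinities $\cin,\cout>0$. Let $c$ be the average degree and $s$ the signal-to-noise ratio, so that the threshold is $s=1$. For all $s>1$, the overlap with the true labeling converges to a constant of order $\sqrt{(1-1/c)(1-1/s)}$, which is within an absolute factor of the best overlap of any estimator. The two overlaps differ by at most an absolute constant times $s-1$. At every fixed degree $c>1$ their ratio therefore tends to one at the threshold, and we compute their common critical amplitude. If instead $s\to\infty$ after the large-graph limit, with $\cin$ and $\cout$ of the same order, the error is at most $\sqrt e+o(1)$ times the smallest possible error.
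\end{abstract}

\maketitle

A method for clustering graphs is judged by whether it finds the hidden groups and by how many vertices it places correctly. Both questions can be posed precisely in the stochastic block model (SBM). We consider an even number $n$ of vertices, with labels $\sigma_i\in\{\pm1\}$ chosen uniformly subject to $\sum_i\sigma_i=0$. Each pair of vertices is joined independently, with probability $\cin/n$ if the labels agree and $\cout/n$ if they do not.

We work in the sparse case, where $\cin,\cout>0$ stay fixed as $n\to\infty$. Both the assortative case $\cin>\cout$ and the disassortative case $\cin<\cout$ are allowed. Write
\eq{
c=\frac{\cin+\cout}{2},\qquad \lambda=\frac{|\cin-\cout|}{\cin+\cout},\qquad s=c\lambda^2 .
}
As predicted in \cite{DKMZ} and proved in \cite{MNS15,MNS18,Mas}, a labeling correlated with $\sigma$ can be found if and only if $s>1$, that is, $|\cin-\cout|>2\sqrt c$.

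Above this threshold, the best accuracy is reached by a suitably initialized belief propagation (BP) algorithm \cite{MNS16,YP24}. The threshold is also reached by a spectral method based on the non-backtracking matrix \cite{KMM,BLM}. Saade, Krzakala and Zdeborov\'a \cite{SKZ} proposed a simpler method based on a symmetric $n\times n$ matrix, the Bethe Hessian. They argued that it reaches the threshold, and they observed numerically that its overlap is close to that of BP. Stephan and Zhu \cite{SZ} proved that its negative outliers count the detectable directions for $c\ge2$, and that its eigenvectors give an error $O(1/s)$ at large degree. Dong and McKenzie extended the count to all $c>1$ \cite{DM1}. They then proved that the eigenvectors are correlated with the labels whenever $s>1$ \cite{DM2}.

These theorems settle the threshold, but they do not compare the accuracy with the optimum. The recovery theorem of \cite{DM2} uses a randomized rounding with constants that depend on the model, whereas the algorithm of \cite{SKZ} takes signs. The overlap it guarantees is a small multiple of the squared correlation between the eigenvector and $\sigma$. Near the threshold this is only $O(s-1)$, as follows from Lemma~\ref{lem:BP} below.

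Here we prove that the sign rule has overlap of order $\sqrt{s-1}$ at fixed degree, and that this overlap is optimal to leading order as $s\downarrow1$, including the constant. The sign rule is also within an absolute factor of the optimum in the whole detectable phase.

Section~\ref{sec:results} describes the algorithm and states the results. Section~\ref{sec:tree} reduces them to questions about a random tree and explains what we take from earlier works. Section~\ref{sec:vector} analyzes the eigenvector on the tree, and Sec.~\ref{sec:compare} compares it with the optimal estimator.

\section{Accuracy of clustering with the Bethe Hessian}
\label{sec:results}

Let $A$ be the adjacency matrix of the graph and $D$ the diagonal matrix of its degrees $d_i$. The Bethe Hessian is
\eq{
H(r)=(r^2-1)I-rA+D .
}
Let $\hat c$ be the empirical average degree. The algorithm of \cite{SKZ} takes an eigenvector for the second smallest eigenvalue of $H(\sqrt{\hat c})$ in the assortative case, and for the smallest eigenvalue of $H(-\sqrt{\hat c})$ in the disassortative case. It sets $\hat\sigma_i=1$ if the $i$th entry is nonnegative and $\hat\sigma_i=-1$ otherwise. We call this the \emph{sign rule}.

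The overlap of a labeling $\hat\sigma\in\{\pm1\}^n$ is $|\sum_i\sigma_i\hat\sigma_i|/n$. An overlap $\mathcal O$ corresponds to a fraction $(1-\mathcal O)/2$ of misclassified vertices. Our benchmark is
\eq{
\Oopt=\limsup_{n\to\infty}\ \max_{\hat\sigma}\ \E\Big|\frac1n\sum_i\sigma_i\hat\sigma_i\Big| .
}
The maximum is over all functions of the graph. They may depend on $\cin$ and $\cout$, and their running time is unrestricted.

\begin{theorem}[The whole detectable phase]
\label{thm:all}
There is an absolute constant $\alpha>0$ such that the following holds for all $\cin,\cout>0$ with $s>1$. The overlap of the sign rule converges in probability to a constant $\OBH$, and
\eq{
\alpha\sqrt{\Big(1-\frac1c\Big)\Big(1-\frac1s\Big)}\ \le\ \OBH\ \le\ \Oopt\ \le\ 2\sqrt{\Big(1-\frac1c\Big)\Big(1-\frac1s\Big)} .
}
\end{theorem}

Our main result is that the loss disappears at the threshold. Let $W$ be the limit of $c^{-k}$ times the size of generation $k$ in a Galton--Watson tree with Poisson$(c)$ offspring.

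\begin{theorem}[Optimality at the threshold]
\label{thm:near}
There is an absolute constant $C$ such that, for all $\cin,\cout>0$ with $s>1$,
\eq{
\label{gap}
\Oopt-\OBH\le C(s-1)\qquad\text{and}\qquad \frac{\OBH}{\Oopt}\ge1-C\sqrt{\frac{s-1}{1-1/c}} .
}
For each fixed $c>1$, as $s\downarrow1$, both $\OBH$ and $\Oopt$ equal
\eq{
\label{amplitude}
(1+o(1))\ \E\big[\sqrt W\,\big]\,\sqrt{\frac{2(s-1)}{\pi}} .
}
\end{theorem}

Far from the threshold both overlaps are close to one, so it is more informative to compare the errors. Let $N_\pm$ be independent Poisson variables with means $c(1\pm\lambda)/2$, and put $P_0=\PP(N_+<N_-)+\frac12\PP(N_+=N_-)$. This is the error of an oracle that is told the labels of the neighbors of a vertex. With $\Phi$ the standard normal distribution function, define
\eq{
\theta=\atanh\lambda,\qquad \tau^2=\frac{\cosh\theta}{\sinh^2\theta},\qquad
R(\theta)=2\tanh\frac\theta2\ \sum_{k\in\mathbb Z}e^{\theta k}\,\Phi(-k/\tau).
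}

\begin{theorem}[Far from the threshold]
\label{thm:far}
Let $s\to\infty$ with $\cin/\cout$ bounded away from $0$ and $\infty$. Then $(1-\OBH)/2=(R(\theta)+o(1))P_0$, while $(1-\Oopt)/2\ge P_0$. Moreover $R(\theta)<\sqrt e$ for every $\theta>0$, so that
\eq{
1-\OBH\le\big(\sqrt e+o(1)\big)\,(1-\Oopt).
}
\end{theorem}

From now on $s>1$, and we abbreviate
\eq{
r=\sqrt c,\qquad \mu=c\lambda,\qquad p=1-\frac1c,\qquad \eps=s-1,\qquad t=1-\frac1{\sqrt s}.
}
Since $1<s<c$, we have
\eq{
\label{elementary}
\max(t,1-\lambda)\le1-c^{-1/2}\le\min\Big(p,\frac{c-1}2\Big),\qquad \frac\eps p\le s .
}
The letter $C$ denotes a constant that may change from line to line, and $a\lesssim b$ means $a\le Cb$. Constants are absolute unless stated otherwise.

\section{Reduction to a tree and relation to earlier works}
\label{sec:tree}

Let $T$ be a Galton--Watson tree with Poisson$(c)$ offspring and root $o$, and let $|u|$ be the depth of a vertex $u$. The root has a uniform spin $\sigma_o$. Each edge is open with probability $\lambda$, independently. A child copies the spin of its parent across an open edge, and receives a fresh uniform spin across a closed one. For a function of the tree, a subscript $u$ means that it is evaluated on the subtree $T_u$ of descendants of $u$. Sums over $j$ run over the children of the root.

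In the assortative case the labeled SBM converges locally in probability to $(T,\sigma)$ \cite{MNS15,BLM}. In the disassortative case, multiplying spins and vector entries on the limiting tree by $(-1)^{|u|}$ produces the same process and turns $H(-r)$ into $H(r)$. We therefore write the proofs for the assortative case.

The inequality $-\log(1-u)\ge2u/(2-u)$ shows that, for $\kappa>1$,
\eq{
\label{survival}
0\le u\le1-e^{-\kappa u}\quad\Longrightarrow\quad u\le2(1-1/\kappa).
}
In particular, $T$ is infinite with probability at most $2p$.

\subsection{Relation with the cavity recursion}

We use two results of Dong and McKenzie.

\medskip\noindent\textbf{(A)} (Ref.~\cite{DM2}, Definition 3.3 and Propositions 4.8 and 4.9.) There are a number $\delta>0$ and functions $\Gamma,h$ of the unlabeled tree, with $0<\Gamma\le r/(c+\delta)$, $h\ge0$, $\E h=1$ and $\E h^2<\infty$, such that almost surely
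\eq{
\label{cavity}
\Gamma=\frac{r}{c+\delta+\sum_j(1-r\Gamma_j)},\qquad h=\lambda\Gamma\sum_jh_j .
}
In particular $h$ vanishes on finite trees.

\medskip\noindent\textbf{(B)} (Ref.~\cite{DM2}, Theorem 2.2, with the outlier count of \cite{DM1}.) The eigenvalue of $H(\pm\sqrt c)$ selected as in Sec.~\ref{sec:results} converges in probability to $-\delta$. With probability tending to one, it is the only eigenvalue in some fixed neighborhood of $-\delta$.

\medskip
Replacing $c$ by $\hat c$ changes the matrix by $O(|\hat c-c|(1+\max_id_i))$ in norm, which tends to zero in probability. We may thus use either matrix in the eigenvector approximation below.

The following construction of the eigenvector is also that of \cite{DM2}. We give it in full because we need the law of the entries, including its behavior at zero. Let $g_u$ be the product of the $\Gamma_v$ over the strict ancestors $v$ of $u$, so that $0<g_u\le c^{-|u|/2}$. Put
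\eq{
X^{(k)}=\sum_{|u|=k}g_uh_u\sigma_u .
}
By (\ref{cavity}) this is a martingale given $T$. Its $k$th increment has second moment at most $(c/(c+\delta))^{2k}\,\E h^2$. Hence it converges almost surely and in $L^2$ to a limit $X$, and
\eq{
\label{Xrec}
X=\Gamma\sum_jX_j,\qquad \E[\sigma_oX\mid T]=h .
}

Call $v$ a \emph{head} if $v=o$ or the edge above $v$ is closed. Each open cluster has one head. Given $T$ and the open edges, the spins of the heads are independent and uniform. Grouping the terms of $X^{(k)}$ by cluster gives coefficient vectors that form a Cauchy sequence in $L^2(\ell^2)$. Therefore
\eq{
\label{clusters}
X=\sum_{v\ \rm head}\sigma_v\,g_vM_v,\qquad M=\Gamma\sum_{j\ \rm open}M_j,\qquad \E M=1,
}
where $M=M_o\ge0$ is the limit of the sum of $g_uh_u$ over the vertices at depth $k$ in the cluster of the root.

\begin{proposition}
\label{prop:limit}
The overlap of the sign rule converges in probability to $\OBH=\E[\sigma_o\sgn X]$, where $\sgn0=0$.
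\end{proposition}

\begin{pf}
We first show that $X\neq0$ almost surely on infinite trees. Given the size of generation $k$, each of its vertices is independently a head with $M_v>0$, with probability $(1-\lambda)\PP(M>0)>0$. On survival the generation sizes tend to infinity, so (\ref{clusters}) has infinitely many nonzero terms. Such a series of independent signs has no atom.

The labeled tree is unimodular \cite{AL}, so it may be rerooted. For neighbors $u,v$, let $\Gamma_{u\to v}$ and $X_{u\to v}$ be the values of $\Gamma$ and $X$ on the component of $u$ after the edge $uv$ is deleted. Define
\eq{
\label{xdef}
x_v=\frac{r\sum_{u\sim v}X_{u\to v}}{c-1+\delta+d_v-r\sum_{u\sim v}\Gamma_{u\to v}} .
}
The denominator is at least $c-1+\delta$, so $\sgn x_o=\sgn X$. For each neighbor $u$ of $v$, Eqs.~(\ref{cavity}) and (\ref{Xrec}) give
\[
x_v=\frac{X_{v\to u}+\Gamma_{v\to u}X_{u\to v}}{1-\Gamma_{v\to u}\Gamma_{u\to v}},\qquad\text{hence}\qquad x_u=X_{u\to v}+\Gamma_{u\to v}x_v .
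\]
Summing over $u$ and using (\ref{xdef}) yields $(H(r)+\delta)x=0$.

In the rest of this proof, constants may depend on the model. Put $\Psi=(1+d_o)^2+\sum_{u\sim o}d_u$. We have $|x_o|\le C\sum_{|u|=2}|X_u|$, and these $|X_u|$ are copies of $|X|$ given the first two generations. Thus $\E[\Psi x_o^2]<\infty$. For any $\gamma>0$ we can then choose a bounded function $f$ of a labeled ball of finite radius with $\E[\Psi(f(o)-x_o)^2]\le\gamma$. Here $f(v)$ denotes its value on the ball centered at $v$. By mass transport,
\[
\E\Big[d_o\sum_{u\sim o}(f(u)-x_u)^2\Big]=\E\Big[(f(o)-x_o)^2\sum_{u\sim o}d_u\Big].
\]
The Cauchy--Schwarz inequality now gives $\E[((H(r)+\delta)f)(o)^2]\le C\gamma$.

Evaluate $f$ at each vertex of the SBM, with value zero if the ball is not a tree. Local convergence and the uniform integrability of the squared degrees give $\|(H(r)+\delta)f\|^2\le C\gamma n$ with probability tending to one. By (B), $f$ is within $C\sqrt{\gamma n}$ of a multiple of the eigenvector. Let $\gamma\to0$. After a choice of normalization and global sign, the empirical law of the pairs (label, eigenvector entry) converges in probability to the law of $(\sigma_o,x_o)$.

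It remains to treat the atom at zero. On a finite rooted tree,
\[
\phi^\top H(r)\phi=(r^2-1)\phi_o^2+\sum_{v\ne o}\big(r\phi_v-\phi_{{\rm parent}(v)}\big)^2\ge0 .
\]
An eigenvector with negative eigenvalue therefore vanishes on all tree components. These contain a fraction $\PP(T\text{ finite})+o(1)=\PP(x_o=0)+o(1)$ of the vertices, and their labels sum to $o(n)$. On the other vertices the limiting law has no atom at zero, so the signs pass to the limit. Finally $\E[\sigma_o\sgn X]\ge0$, because by (\ref{clusters}) $\sigma_oX$ is $M$ plus a conditionally symmetric variable.
\end{pf}

\subsection{Relation with belief propagation}

Let $m^{(k)}$ be the conditional expectation of $\sigma_o$ given $T$ and the spins at depth at least $k$. This backward martingale converges to a limit $m$, which vanishes on finite trees and satisfies the BP equation
\eq{
\label{BP}
\atanh m=\sum_j\atanh(\lambda m_j).
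}
For every $k$, the variable $X$ is determined by $T$ and the spins at depth at least $k$. Consequently
\eq{
\label{projection}
\E[mX]=\E[\sigma_oX]=1,\qquad \OBH=\E[m\sgn X].
}
For independent labels, the next bound is due to Mossel, Neeman and Sly \cite{MNS16}. We include a proof for groups of exactly equal size.

\begin{proposition}
\label{prop:opt}
$\Oopt\le\E|m|\le1-2P_0$.
\end{proposition}

\begin{pf}
Fix an estimator, an integer $k\ge1$ and $\gamma>0$. Put $\omega=\sum_i\sigma_i\hat\sigma_i/n$, and let $\psi(u)$ be $u/\gamma$ clipped to $[-1,1]$. Then $|\omega|\le\gamma+\omega\psi(\omega)$. Let $J$ be the set of isolated vertices of index at most $\sqrt n$, and let $U_i$ consist of $J$ and the vertices at distance less than $k$ from $i$. Removing the terms in $U_i$ from $\omega$ gives a variable $\omega_i$ with $\E|\omega-\omega_i|=o(1)$. Since $\hat\sigma_i\psi(\omega_i)$ depends only on the graph $\mathcal G$ and the labels outside $U_i$,
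\[
\E|\omega|\le\gamma+o(1)+\frac1n\sum_i\E\big|\E[\sigma_i\mid\mathcal G,\sigma_{U_i^c}]\big| .
\]

The number of pairs with equal labels is fixed. Given $\mathcal G$, the labels therefore follow an Ising measure restricted to balanced configurations. Each edge with equal labels has weight $\cin(1-\cout/n)/[\cout(1-\cin/n)]$. Summing over the labels in $J$ replaces the balance constraint by a binomial coefficient. In probability, $|J|\to\infty$, each label occupies a fraction $1/2+o(1)$ of $J$, and the ball of radius $k$ around $i$ is a tree of bounded size. The binomial coefficient thus varies only by a factor $1+o(1)$ over the labelings of the ball. Hence the conditional expectation converges in law to $m^{(k)}$.

Letting $\gamma\to0$ and $k\to\infty$ proves the first inequality. The second follows from $\E|m|\le\E|m^{(1)}|=1-2P_0$.
\end{pf}

Several ideas in the next sections have precedents. Weighted majorities and the cluster representation are classical tools for reconstruction on trees \cite{EKPS}. Moment expansions of BP appear in \cite{BCMR,Sly,RSZ}. The behavior of BP near the threshold, with its Gaussian approximation, was studied on regular trees in \cite{GRP,YP21}. The first bound of Lemma~\ref{lem:BP} is the information-percolation bound \cite{AB,PW}. Lemma~\ref{lem:ball} uses a pairing argument of the kind found in \cite{HJNS}. At diverging signal strength, sharp error exponents for spectral clustering with the adjacency matrix were obtained in \cite{AFWZ,Zhang}. The main new ingredient is a pair of exact identities for (\ref{cavity}), which control the second moment of $X$ uniformly in the degree.

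\section{The eigenvector of the Bethe Hessian}
\label{sec:vector}

\subsection{Second moment}

The weights $\Gamma$ are correlated with the fields they multiply, so (\ref{Xrec}) does not give a closed equation for $\E X^2$. We use instead a symmetry of the recursion. Put
\eq{
\Delta=\frac\delta c,\qquad z=1-r\Gamma,\qquad y=\frac z{1-z}=\Delta+\frac1c\sum_jz_j,\qquad \beta=p+\frac zc,\qquad \bar y=\E y .
}
Then $0<z<1$ and $\Gamma=1/(r(1+y))$. Since $y-\Delta$ is compound Poisson and $y-z=yz$,
\eq{
\label{I0}
\Delta=\bar y-\E z=\E[yz],\qquad \E z^2\le\Delta\le\E y^2,\qquad \Var y=\frac{\E z^2}c .
}
Let $w=\E[X^2\mid T]$. By (\ref{Xrec}),
\eq{
\label{wrec}
w=\Gamma^2\sum_jw_j+F,\qquad F=\lambda^2\Gamma^2\sum_{j\ne l}h_jh_l,\qquad \E F\le s .
}

\begin{lemma}
Let $y'$ be the value of $y$ on an independent copy $T'$ of $T$. Then
\eq{
\label{I1}
t\ \E\frac{h\,y'}{y'+\beta}&=\Delta\ \E\frac{h}{y'+\beta},\\
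\label{I2}
\E\frac{w\,(\Delta+y'^2)}{(y'+\beta)^2}&=\E\frac{F\,y'(1+y')}{(y'+\beta)^2}.
}
\end{lemma}

\begin{pf}
For $k=1,2$ and integrable functions $\phi,\psi$ of the tree, define
\[
\mathcal L_k\phi=\Gamma^k\sum_j\phi_j,\qquad \langle\phi,\psi\rangle_k=\E\frac{\phi(T)\psi(T')}{(1-\Gamma\Gamma')^k}.
\]
The form is finite because $1-\Gamma\Gamma'\ge p$. We have $\Gamma/(1-\Gamma\Gamma')=r/(c-1+\delta+z'+\sum_jz_j)$. The Mecke formula for Poisson sums gives, with a third independent tree $T''$,
\[
\langle\mathcal L_k\phi,\psi\rangle_k=c\,r^k\,\E\frac{\phi(T'')\,\psi(T')}{\big(c-1+\delta+z'+z''+\sum_jz_j\big)^k}.
\]
This is symmetric in $\phi$ and $\psi$, so $\langle\mathcal L_k\phi,\psi\rangle_k=\langle\phi,\mathcal L_k\psi\rangle_k$.

From $\delta+\sum_jz_j=cy$ we obtain
\[
rz-\mathcal L_1z=\delta\Gamma,\qquad z-\mathcal L_2z=\delta\Gamma^2+z^2 .
\]
Pair the first equation with $h=\lambda\mathcal L_1h$ and the second with $w=\mathcal L_2w+F$. This gives
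\[
(r-1/\lambda)\langle h,z\rangle_1=\delta\langle h,\Gamma\rangle_1,\qquad \langle w,\delta\Gamma^2+z^2\rangle_2=\langle F,z\rangle_2 .
\]
Substituting $1-\Gamma\Gamma'=(y'+\beta)/(1+y')$ yields (\ref{I1}) and (\ref{I2}).
\end{pf}

\begin{lemma}
\label{lem:second}
If $s\le100$, then
\eq{
\label{second}
\E X^2\le\frac1\eps\Big(1+C\,\frac\eps p\Big).
}
If $s\ge100$, then $\Delta\ge\sqrt s-5$, $\mu\Gamma\le2$ and $\E X^2\le3$.
\end{lemma}

\begin{pf}
\emph{Step 1: the eigenvalue.} For a constant $b>0$, the Cauchy--Schwarz and Jensen inequalities give
\eq{
\label{CS}
\frac{\bar y^2}{\E y^2+b\bar y}\le\E\frac y{y+b}\le\frac{\bar y}{\bar y+b}.
}
Since $b\,\E[1/(y+b)]=1-\E[y/(y+b)]$, it follows that
\[
\frac{\bar y}{1+\Var y/(b\bar y)}\le\frac{\E[y/(y+b)]}{\E[1/(y+b)]}\le\bar y .
\]
Apply this in (\ref{I1}) conditionally on $T$, with $b=\beta\ge p$. The upper bound gives $\Delta\le t\bar y$, and then $\Var y\le t\bar y/c$ by (\ref{I0}). With the lower bound we arrive at
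\eq{
\label{Delta}
\frac{t\bar y}{1+t/(c-1)}\le\Delta\le t\bar y .
}
Jensen's inequality also gives $\Delta=\E[y^2/(1+y)]\ge\bar y^2/(1+\bar y)$. Hence $\bar y\le t/(1-t)=\sqrt s-1$.

\emph{Step 2: the case $s\ge100$.} Use (\ref{CS}) with $b=1$, the bound $\Var y\le\bar y$, and (\ref{Delta}):
\[
\frac{\bar y}{\bar y+2}\le\E z=\bar y-\Delta\le\bar y\Big(\frac1{\sqrt s}+\frac1{s-1}\Big).
\]
Thus $\bar y\ge\sqrt s-4$ and $\Delta\ge\bar y-1\ge\sqrt s-5$. Consequently $\mu\Gamma\le\sqrt s/(1+\Delta)\le2$. The compound Poisson variable
\eq{
\label{S}
S=\sigma_o\sum_jX_j\qquad\text{satisfies}\qquad \E S=\mu,\quad \Var S=c\,\E X^2 .
}
So $(1+\Delta)^2\,\E X^2\le s+\E X^2$, which gives $\E X^2\le3$.

\emph{Step 3: moments of $y$.} From now on $s\le100$, so $t$ and $\eps$ are comparable. Put $b=\E y^2/\bar y$. By Step 1, $\bar y\le b\le\bar y+t/c\lesssim t$. Let $\varphi=1-\E e^{-y/b}$. Then $\varphi\ge\bar y/b-\E y^2/(2b^2)=\bar y/(2b)$. The Laplace transform of a compound Poisson variable gives
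\[
\varphi+\frac{\varphi^2}2\le-\log(1-\varphi)=\frac\Delta b+c\big(1-\E e^{-z/(cb)}\big)\le2t\varphi+c\varphi .
\]
By (\ref{elementary}), $\varphi\le4(c-1)$. Hence $\bar y\le b\min(1,8(c-1))$, and
\eq{
\label{ymoments}
\bar y\lesssim pt,\qquad \E z^2\le t\bar y\lesssim pt^2 .
}
The third cumulant of $y$ is $\E z^3/c^2$. Thus $\E y^3\le3\bar y\,\E y^2+\E y^3/c$, and so $\E y^3\lesssim t\,\E y^2$.

\emph{Step 4: the correlation of $w$ and $z$.} Multiply (\ref{wrec}) by $y\ge z$, use $\Gamma^2\le1/c$, and apply the Mecke formula:
\[
\E[wz]\le\bar y\,\E w+\frac{\E[wz]}c+s\Big(\bar y+\frac{2\,\E[hz]}c\Big).
\]
We have $h^2\le w$ and $\E h=1$, and $h$ vanishes outside an event of probability at most $2p$. Therefore $\E w\ge1$ and $2p\,\E w\ge1$. By (\ref{ymoments}), $\E[hz]\lesssim t\sqrt{p\,\E w}\lesssim pt\,\E w$. The last display now gives $p\,\E[wz]\lesssim pt\,\E w$, that is, $\E[wz]\lesssim t\,\E w$.

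\emph{Step 5: conclusion.} Consider the probability measure on $(T,T')$ with density proportional to $w(\Delta+y'^2)$. By Steps 3 and 4, the mean of $y'+\beta$ under this measure is at most $p+Ct$. Apply Jensen's inequality to the left side of (\ref{I2}), and use $\E y^2\ge\Delta$. On the right side use $y'+\beta\ge p$ and $\E F\le s$. This gives
\[
\frac{2\Delta\,\E w}{(p+Ct)^2}\le\frac{s\,\bar y\,(1+b)}{p^2}.
\]
By (\ref{Delta}) and $t\le p$, we get $\E w\le(1+Ct/p)/(2t)$. Since $\eps/(2t)\le1+C\eps$, this proves (\ref{second}).
\end{pf}

\subsection{Signs of the entries}

A positive mean does not by itself force a positive mean sign. We use (\ref{clusters}) to show that the cluster of the root often has the largest coefficient, and we then apply the following estimate.

\begin{lemma}
\label{lem:ball}
Let $a_1\ge a_2\ge\dots\ge0$ with $\sum_ia_i^2\le V<\infty$, and let $\eta_i$ be independent uniform signs. For every $\gamma>0$,
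\[
\PP\Big(\Big|\sum_i\eta_ia_i\Big|<a_1+\gamma\Big)\ge\frac9{16}\,\frac{\gamma}{\gamma+4\sqrt V}.
\]
\end{lemma}

\begin{pf}
The variables $U=\sum_i\eta_{2i-1}a_{2i-1}$ and $U'=-\sum_i\eta_{2i}a_{2i-1}$ are independent and have the same law. The sum $\sum_i\eta_ia_i$ differs from $U-U'$ by at most $\sum_i(a_{2i-1}-a_{2i})\le a_1$. With probability at least $3/4$, $U$ lies in $[-2\sqrt V,2\sqrt V]$. Cover this interval by at most $1+4\sqrt V/\gamma$ disjoint half-open intervals of length $\gamma$. By the Cauchy--Schwarz inequality, $U$ and $U'$ fall in the same one with at least the stated probability.
\end{pf}

\begin{proposition}
\label{prop:lower}
$\OBH\gtrsim\sqrt{p\,(1-1/s)}$.
\end{proposition}

\begin{pf}
If $s\ge100$, Chebyshev's inequality and (\ref{S}) give $\OBH\ge1-2\PP(S\le0)\ge1-6/s$. Assume now $s\le100$. Then $\E X^2\lesssim1/\eps$ by (\ref{second}) and (\ref{elementary}).

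We first show that
\eq{
\label{Mmoments}
\E M^k\lesssim p^{1-k},\qquad 1\le k\le8 .
}
By (\ref{clusters}), $M\le c^{-1/2}\sum M_j$, where the sum has a Poisson$(\mu)$ number of independent terms. Hence $\E M^2\le\lambda\,\E M^2+s$. Also $\E M^2\le\E X^2$. If $1-\lambda\ge p/4$, the first bound gives $\E M^2\lesssim1/p$. Otherwise $s\ge(1-p/2)/(1-p)\ge1+p/2$, and the second bound gives the same conclusion.

All higher moments are finite. Indeed, suppose $\E M^k<\infty$ for some $k\ge2$, and put $\phi(u)=u^k\min(u,L)$. Then
\[
c^{k/2}\phi(M)\le\sum\phi(M_j)+\Big(\sum M_j\Big)^{k+1}-\sum M_j^{k+1}.
\]
The difference of the last two terms has finite mean, and $\mu c^{-k/2}\le\lambda<1$. So $\E\phi(M)$ is bounded uniformly in $L$, and $\E M^{k+1}<\infty$. For $k\ge3$, the moment--cumulant formula now gives
\[
(1-\mu c^{-k/2})\,\E M^k\le s^{k/2}\sum_{\mathcal P}\prod_{B\in\mathcal P}\E M^{|B|},
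\]
where $\mathcal P$ runs over the partitions of $\{1,\dots,k\}$ with at least two blocks. The factor on the left is at least $1-c^{-1/2}\ge p/2$. By induction each product is $O(p^{2-k})$. This proves (\ref{Mmoments}).

Next let
\[
V=\sum_{v\ \rm head}(g_vM_v)^2,\qquad Z=\sum_{v\ {\rm head},\ v\ne o}(g_vM_v)^4 .
\]
Then $\E V=\E X^2\lesssim1/\eps$. Summing over generations and using (\ref{elementary}),
\[
\E Z\le\sum_{k\ge1}c^k(1-\lambda)c^{-2k}\,\E M^4=\frac{1-\lambda}{c-1}\,\E M^4\le\frac12\,\E M^4 .
\]
H\"older's inequality and $\PP(M>0)\le2p$ give $\E M^4\ge(2p)^{-3}$. For the event $\mathcal A=\{Z<\frac34M^4,\ M>1/(4p)\}$ we therefore have
\[
\E[M^4;\mathcal A]\ge\E M^4-\frac43\,\E Z-\frac{\E M}{(4p)^3}\ge\Big(\frac1{24}-\frac1{64}\Big)p^{-3}.
\]
By the Cauchy--Schwarz inequality and (\ref{Mmoments}) with $k=8$, $\PP(\mathcal A)\gtrsim p$. By Markov's inequality, the event $\mathcal A'=\mathcal A\cap\{V\le C/(p\eps)\}$ also has probability $\gtrsim p$ if $C$ is large enough.

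Write $\sigma_oX=M+U$. Given $T$ and the open edges, $U$ is a series of independent signs. Its symmetry gives $\OBH\ge\PP(|U|<M)$. On $\mathcal A'$ all its coefficients are at most $(3/4)^{1/4}M$. Apply Lemma~\ref{lem:ball} with $\gamma=(1-(3/4)^{1/4})M$, noting that $V\ge M^2$. The conditional probability of $|U|<M$ is then $\gtrsim M/\sqrt V\gtrsim\sqrt{\eps/p}$. Hence $\OBH\gtrsim\sqrt{p\eps}\ge\sqrt{p(1-1/s)}$.
\end{pf}

\section{Comparison with the optimal overlap}
\label{sec:compare}

\subsection{Close to the threshold}

By (\ref{projection}), $\E m^2\ge1/\E X^2$. We now prove an upper bound on $\E m^2$ that matches (\ref{second}).

\begin{lemma}
\label{lem:BP}
We always have $\E m^2\le2(1-1/s)$. If $\eps\le p/8$, then
\[
\E m^2\le\eps+C\,\frac{\eps^2}p,\qquad \E m^4\lesssim\frac{(\E m^2)^2}p .
\]
\end{lemma}

\begin{pf}
Let $a,b\in(-1,1)$ be the posterior means of $\sigma_o$ from two observations that are independent given $\sigma_o$, and suppose that their laws are symmetric. Their joint law has density $1+ab$ with respect to the product of the marginals. The combined posterior mean is $a*b=(a+b)/(1+ab)$. Write $\E_\otimes$ for the expectation under the product law. Averaging over the sign of $b$,
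\eq{
\label{merge2}
1-\E(a*b)^2&=\E_\otimes\frac{(1-a^2)(1-b^2)}{1-a^2b^2}\ge\E_\otimes\big[(1-a^2)(1-b^2)(1+a^2b^2)\big],\\
\label{merge4}
\E(a*b)^4&=\E_\otimes\Big[\frac12\sum_\pm\frac{(a\pm b)^4}{(1\pm ab)^3}\Big]\le\E a^4+\E b^4+C\,\E a^2\,\E b^2 .
}
For the last inequality, the integrand equals $a^4+b^4+O(a^2b^2)$ when $|ab|\le1/2$, and it never exceeds $1$.

Put $\chi=\E m^2$, $\chi'=\E m^4$, $\nu=\lambda^2\chi$ and $\nu'=\lambda^4\chi'$. Let $Q_N$ and $Q_N'$ be the second and fourth moments of $m$ given that the root has $N$ children. By (\ref{BP}), $m$ is then $(\lambda m_1)*\dots*(\lambda m_N)$. Equation~(\ref{merge2}) reads
\eq{
\label{QN}
1-Q_{N+1}\ge(1-Q_N)(1-\nu)+(Q_N-Q_N')(\nu-\nu').
}
The last product is nonnegative, so $Q_N\le1-(1-\nu)^N\le N\nu$. Averaging over $N$ gives $\chi\le1-e^{-s\chi}$, and (\ref{survival}) proves the first claim.

Assume $\eps\le p/8$. By (\ref{merge4}), $Q_N'\le N\nu'+CN(N-1)\nu^2$. Hence $\chi'\le(s^2/c)\chi'+C\chi^2$. Since $1-s^2/c\ge p-3\eps\ge p/2$, we get $\chi'\lesssim\chi^2/p$.

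Keeping the last product in (\ref{QN}) gives
\[
Q_{N+1}\le(1-2\nu)Q_N+\nu+Q_N\nu'+Q_N'\nu\le(1-2\nu)Q_N+\nu+2N\nu\nu'+CN(N-1)\nu^3 .
\]
As $\nu\le2\eps\le1/4$, induction yields
\[
Q_N\le\frac{1-(1-2\nu)^N}2+N(N-1)\nu\nu'+CN(N-1)(N-2)\nu^3 .
\]
Averaging over $N$, we find $\chi\le\frac12(1-e^{-2s\chi})+C\chi^3/p\le s\chi-s^2\chi^2+C\chi^3/p$. Divide by $\chi>0$ and use $\chi\le2\eps$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:all}]
Propositions~\ref{prop:limit} and \ref{prop:lower} give the convergence and the lower bound. The sign rule is an estimator, so $\OBH\le\Oopt$. Since $m$ vanishes on finite trees, Proposition~\ref{prop:opt} and Lemma~\ref{lem:BP} give
\[
\Oopt\le\E|m|\le\sqrt{2p\,\E m^2}\le2\sqrt{p(1-1/s)} .
\]
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:near}]
If $\eps>p/8$, then $\Oopt\le2\sqrt{p\eps}\le6\eps$. Suppose $\eps\le p/8$, and put $\tilde X=X/\E X^2$. By (\ref{projection}) and Lemmas~\ref{lem:second} and \ref{lem:BP},
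\eq{
\label{close}
\E(m-\tilde X)^2=\E m^2-\frac1{\E X^2}\lesssim\frac{\eps^2}p .
}
Pointwise, $|m|-m\sgn X\le2|m-\tilde X|$, and both sides vanish on finite trees. Therefore
\[
\Oopt-\OBH\le\E|m|-\OBH\le2\sqrt{2p\ \E(m-\tilde X)^2}\lesssim\eps .
\]
This is the first bound in (\ref{gap}). The second follows from Theorem~\ref{thm:all} when $s\le2$, and is trivial when $s>2$.

To prove (\ref{amplitude}) it now suffices to find the asymptotics of $\E|m|$. Fix $c$ and let $\eps\to0$, so that $\lambda\to c^{-1/2}$. The same two lemmas show that $\E m^2\sim\eps$ and that $m/\sqrt\eps$ has a bounded fourth moment. Any subsequential limit in law $L$ of $m/\sqrt\eps$ is thus symmetric, with variance one.

Given $\sigma_o$ and the number $N$ of children, the $m_j$ are independent. Each has density $u\mapsto1+\lambda\sigma_ou$ with respect to the law of $m$, and this density tends to one in $L^1$. Hence (\ref{BP}) shows that $L$ has the law of $c^{-1/2}\sum_{j\le N}L_j$, with independent copies $L_j$. By iteration, $L$ has the law of $c^{-k/2}\sum_{|u|=k}L_u$ for every $k$. As $k\to\infty$, the central limit theorem identifies this law with that of $\sqrt W$ times an independent standard Gaussian. By uniform integrability, $\E|m|/\sqrt\eps\to\sqrt{2/\pi}\ \E\sqrt W$.
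\end{pf}

\subsection{Far from the threshold}

\begin{pf}[Proof of Theorem~\ref{thm:far}]
The bound on $\Oopt$ is Proposition~\ref{prop:opt}. In this proof constants may depend on the bounds on $\cin/\cout$. Thus $\theta$ is bounded and comparable to $\lambda=\sqrt{s/c}$. Put $Y=\sigma_oX$ and $\eta_j=\sigma_o\sigma_j$. Then $\E Y=1$ and $Y=\Gamma S$, where $S=\sum_j\eta_jY_j$ and the $\eta_j$ are independent of the $Y_j$. The error is $(1-\OBH)/2=\PP(S<0)+\frac12\PP(S=0)$.

\emph{Step 1: exponential moments.} For each fixed $u>0$, we claim that $\E e^{u|Y|}\le4e^{2u}$ when $s$ is large. For a square integrable function $U$ of the tree and of the spins relative to the root, put
\[
\mathcal TU=\Gamma\,(\mu+U^\circ),\qquad U^\circ=\sum_j\eta_jU_j-\mu\,\E U .
\]
Since $\E(U^\circ)^2=c\,\E U^2$ and $c\Gamma^2\le(1+\Delta)^{-2}$, the map $\mathcal T$ is a contraction of $L^2$. Its fixed point is $Y$. Lemma~\ref{lem:second} gives $|\mathcal TU|\le2+2|U^\circ|/\mu$. The compound Poisson formula then gives, for large $s$,
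\[
\E e^{u|\mathcal TU|}\le2e^{2u}\exp\Big(\frac{2u^2}s\,\E\big[U^2e^{2u|U|/\mu}\big]\Big)\le2e^{2u}\exp\Big(\frac Cs\,\E e^{u|U|}\Big).
\]
The bound $4e^{2u}$ is therefore preserved by $\mathcal T$. Iterating from $U=0$ and using Fatou's lemma proves the claim.

\emph{Step 2: fluctuations of $Y$.} All moments of $Y$ are bounded by Step 1. Computing cumulants shows that $S/\mu-1=O(s^{-1/2})$ and $y-\bar y=O(c^{-1/2})$ in every $L^k$. On $y\ge\Delta$, the function $\mu\Gamma=\sqrt s/(1+y)$ has Lipschitz constant $O(s^{-1/2})$. So $\mu\Gamma$ is within $O(1/s)$ of its mean in every $L^k$. The condition $\E Y=1$ forces this mean to be $1+O(1/s)$. Hence $\xi=Y-1$ equals $S/\mu-1+O(1/s)$ in every $L^k$. With (\ref{S}) and Step 1, we obtain
\eq{
\label{xi}
\E\xi=0,\qquad \E\xi^2=\frac{1+o(1)}s,\qquad \E\xi^4\le\frac C{s^2},\qquad \E e^{\pm2\theta\xi}\le1+2\theta^2\,\E\big[\xi^2e^{2\theta|\xi|}\big]\le e^{C/c}.
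}

\emph{Step 3: the error probability.} Let $N_\pm$ count the children with $\eta_j=\pm1$, and put $N=N_++N_-$ and $K=N_+-N_-$. Then $S=K+\sum_j\eta_j\xi_j$. Put $\tilde c=c/\cosh\theta$, so that $\tau^2=\tilde c/s$. The law of $(N_+,N_-)$ has density $e^{\tilde c-c}e^{\theta K}$ with respect to the law $\tilde\PP$ of two independent Poisson$(\tilde c/2)$ variables. By (\ref{xi}) and Markov's inequality,
\eq{
\label{dominate}
e^{\theta K}\,\PP(S\le0\mid N_+,N_-)\le e^{-\theta|K|}\,e^{CN/c}.
}
Uniformly in $k$,
\[
\tilde\E\big[e^{CN/c};K=k\big]=O(c^{-1/2}),\qquad \tilde\E\big[e^{CN/c};K=k,\ |N-\tilde c|>c^{2/3}\big]=o(c^{-1/2}).
\]
Indeed, the weight $e^{CN/c}$ has bounded mean and shifts the two Poisson means by $O(1)$. Given one of $N_\pm$, the other takes a prescribed value with probability $O(c^{-1/2})$. Each deviates from $\tilde c/2$ by more than $c^{2/3}/2$ with probability $o(1)$.

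When $|N-\tilde c|\le c^{2/3}$, the sum $\tau^{-1}\sum_j\eta_j\xi_j$ is asymptotically standard Gaussian, uniformly, by (\ref{xi}) and the Berry--Esseen theorem. For fixed $L$ and $|k|\le L/\theta=o(\sqrt c)$, the local limit theorem gives $\tilde\PP(K=k)\sim(2\pi\tilde c)^{-1/2}$. Apart from the common factor $e^{\tilde c-c}$, these values of $k$ contribute at least a constant times $1/(\theta\sqrt c)$. By (\ref{dominate}) the others contribute $O(e^{-L}/(\theta\sqrt c))$. Letting $L\to\infty$,
\[
\frac{1-\OBH}2\sim\frac{e^{\tilde c-c}}{\sqrt{2\pi\tilde c}}\sum_ke^{\theta k}\Phi(-k/\tau),\qquad\text{and likewise}\qquad
P_0\sim\frac{e^{\tilde c-c}}{\sqrt{2\pi\tilde c}}\Big(\frac12+\sum_{k<0}e^{\theta k}\Big).
\]
The last bracket is $\frac12\coth(\theta/2)$, so the ratio of the two expressions is $R(\theta)$.

\emph{Step 4: $R<\sqrt e$ for $\theta\le2$.} The Fourier transform of $u\mapsto e^{\theta u}\Phi(-u/\tau)$ at $\omega$ is $e^{(\theta-i\omega)^2\tau^2/2}/(\theta-i\omega)$. Poisson summation gives
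\[
\log R\le\ell(\theta)+\frac\theta\pi\sum_{k\ge1}\frac{e^{-2\pi^2k^2\tau^2}}k,\qquad \ell(\theta)=\frac{\theta^2\tau^2}2+\log\frac{2\tanh(\theta/2)}\theta .
\]
Let $a_k=\sum_{l\ge1}(-1)^{l-1}l^{-2k}$. Differentiating and integrating the expansion $1/\sinh\theta=1/\theta+2\sum_{k\ge1}(-1)^ka_k\theta^{2k-1}/\pi^{2k}$, we find
\[
\ell(\theta)=\frac12-\sum_{k\ge2}(-1)^k\Big(2k-1-\frac1k\Big)a_k\Big(\frac\theta\pi\Big)^{2k}\le\frac12-\frac{7\theta^4}{288}+\frac{31\theta^6}{6480}\le\frac12-\frac{\theta^4}{200}.
\]
Here the series alternates, and successive terms have ratio less than $2(\theta/\pi)^2<1$ in absolute value. Next, $\tau^2\ge1/(\theta\sinh\theta)\ge1/(2\theta^2)$, and $\theta^{-3}e^{-\pi^2/\theta^2}$ increases on $(0,2]$. The second term in the bound on $\log R$ is therefore at most $1.01\,\theta e^{-\pi^2/\theta^2}/\pi\le\theta^4/250$. Thus $\log R<1/2$.

\emph{Step 5: $R<\sqrt e$ for $\theta\ge2$.} The quantity $b=1/(2\tau^2)=(\cosh\theta-1/\cosh\theta)/2$ has derivative greater than one in this range. Evaluating at $\theta=2$ gives $b\ge1.748$ and $\theta-b\le0.252$. Pair the terms $k$ and $-k$, and use $\Phi(-u)\le e^{-u^2/2}/(u\sqrt{2\pi})$:
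\[
R=1+4\tanh\frac\theta2\sum_{k\ge1}\sinh(\theta k)\,\Phi(-k/\tau)\le1+0.43\sum_{k\ge1}\frac{e^{0.252k-1.748k(k-1)}}k<1.6<\sqrt e .
\]
\end{pf}

\section{Conclusion and perspectives}

For two symmetric groups with fixed positive affinities, the sign rule of \cite{SKZ} achieves a fixed fraction of the optimal overlap whenever detection is possible. At each fixed degree this fraction tends to one at the threshold. Equation~(\ref{close}) gives the reason: the cavity field of the eigenvector agrees with the posterior mean up to a relative error $O(\sqrt{s-1})$ in $L^2$.

We have not optimized the absolute constants, and we do not claim that the order $s-1$ in (\ref{gap}) is sharp. It would be interesting to find the smallest value of $\OBH/\Oopt$ over the detectable phase. Our results also do not separate the Bethe Hessian from the non-backtracking matrix. The tree field of the latter has second moment $s/(s-1)$, which agrees with (\ref{second}) to leading order, so a comparison near the threshold requires the next order.

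With many groups, recovery is information-theoretically possible below the Kesten--Stigum threshold \cite{BMNN}, and Theorem~\ref{thm:near} should not be expected in the same form. The identities (\ref{I1}) and (\ref{I2}) involve only the unlabeled tree and the number $\lambda$. They may therefore still be useful for measuring the accuracy of the Bethe Hessian in that setting.

\begin{thebibliography}{99}

\bibitem{DKMZ} A. Decelle, F. Krzakala, C. Moore and L. Zdeborov\'a, Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications, Phys. Rev. E 84, 066106 (2011).

\bibitem{MNS15} E. Mossel, J. Neeman and A. Sly, Reconstruction and estimation in the planted partition model, Probab. Theory Related Fields 162 (2015).

\bibitem{MNS18} E. Mossel, J. Neeman and A. Sly, A proof of the block model threshold conjecture, Combinatorica 38 (2018).

\bibitem{Mas} L. Massouli\'e, Community detection thresholds and the weak Ramanujan property, STOC (2014).

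\bibitem{MNS16} E. Mossel, J. Neeman and A. Sly, Belief propagation, robust reconstruction and optimal recovery of block models, Ann. Appl. Probab. 26 (2016).

\bibitem{YP24} Q. Yu and Y. Polyanskiy, Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations, IEEE Trans. Inf. Theory 70 (2024).

\bibitem{KMM} F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborov\'a and P. Zhang, Spectral redemption in clustering sparse networks, Proc. Natl. Acad. Sci. USA 110 (2013).

\bibitem{BLM} C. Bordenave, M. Lelarge and L. Massouli\'e, Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs, Ann. Probab. 46 (2018).

\bibitem{SKZ} A. Saade, F. Krzakala and L. Zdeborov\'a, Spectral clustering of graphs with the Bethe Hessian, arXiv:1406.1880 (2014).

\bibitem{SZ} L. Stephan and Y. Zhu, Community detection with the Bethe-Hessian, COLT (2025), arXiv:2411.02835.

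\bibitem{DM1} D. Dong and T. McKenzie, The Bethe-Hessian down to the percolation threshold, arXiv:2608.16672 (2026).

\bibitem{DM2} D. Dong and T. McKenzie, Bethe Hessian recovery through the Kesten--Stigum regime, arXiv:2610.41802 (2026).

\bibitem{AL} D. Aldous and R. Lyons, Processes on unimodular random networks, Electron. J. Probab. 12 (2007).

\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Broadcasting on trees and the Ising model, Ann. Appl. Probab. 10 (2000).

\bibitem{BCMR} C. Borgs, J. Chayes, E. Mossel and S. Roch, The Kesten--Stigum reconstruction bound is tight for roughly symmetric binary channels, FOCS (2006).

\bibitem{Sly} A. Sly, Reconstruction for the Potts model, Ann. Probab. 39 (2011).

\bibitem{RSZ} F. Ricci-Tersenghi, G. Semerjian and L. Zdeborov\'a, Typology of phase transitions in Bayesian inference problems, Phys. Rev. E 99, 042109 (2019).

\bibitem{GRP} Y. Gu, H. Roozbehani and Y. Polyanskiy, Broadcasting on trees near criticality, ISIT (2020).

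\bibitem{YP21} Q. Yu and Y. Polyanskiy, Broadcasting on trees near criticality: perturbation theory, ISIT (2021).

\bibitem{AB} E. Abbe and E. Boix-Adser\`a, An information-percolation bound for spin synchronization on general graphs, Ann. Appl. Probab. 30 (2020).

\bibitem{PW} Y. Polyanskiy and Y. Wu, Application of the information-percolation method to reconstruction problems on graphs, Math. Stat. Learn. 2 (2019).

\bibitem{HJNS} X. He, T. Ju\v{s}kevi\v{c}ius, B. Narayanan and S. Spiro, On the reverse Littlewood--Offord problem of Erd\H{o}s, preprint (2024).

\bibitem{AFWZ} E. Abbe, J. Fan, K. Wang and Y. Zhong, Entrywise eigenvector analysis of random matrices with low expected rank, Ann. Statist. 48 (2020).

\bibitem{Zhang} A. Y. Zhang, Fundamental limits of spectral clustering in stochastic block models, arXiv:2301.09289 (2023).

\bibitem{BMNN} J. Banks, C. Moore, J. Neeman and P. Netrapalli, Information-theoretic thresholds for community detection in sparse networks, COLT (2016).

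\end{thebibliography}

\end{document}
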